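# Total Similarity Modulo Temporal Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Lewis' semantics of counterfactuals orders worlds totally by their similarity to a reference world. The temporal counterfactual logic of Finkbeiner and Siber gives up totality and admits preorders on infinite traces that are definable in QPTL, i.e., ω-regular. We determine exactly when such a relation can be completed to a total one while keeping its strict comparisons strict. If any Borel relation achieves this, even one chosen separately for each reference trace, then so does a single QPTL formula. The only obstruction is a continuous image of an infinite binary counter. We prove analogous theorems for real-valued distances and for choosing representatives of equally similar worlds. We also show that every well-founded ω-regular similarity relation has a well-founded ω-regular completion. A QPTL completion can be computed whenever one exists, but its existence is undecidable. The existence of ω-regular representatives is decidable. As a by-product, every ω-automatic linear order has an injective ω-automatic presentation.

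## 1 Introduction

An explanation such as 'Had the request not arrived, the system would never have failed' refers to the computations without the request that most resemble the observed computation $t$. Its formal counterpart

$$t \vDash (\lnot \mathit{request}) \mathrel{\Box\!\!\rightarrow} (\Box \lnot \mathit{fail})$$

therefore depends on a relation $\leq_t$ that compares computations by their similarity to $t$. Lewis [17] requires this relation to be total, and explanation methods based on numerical distances [20] meet the requirement automatically. Finkbeiner and Siber [7] argue that totality is too restrictive for infinite traces. Their logic $\mathtt{QPTL}_{cf}$ allows non-total preorders written in Quantified Propositional Temporal Logic (QPTL), and they introduce two new counterfactual operators to handle incomparable worlds.

This leaves open how far the new theory departs from the old one. A non-total relation might be an incomplete description of a total one, whose missing comparisons could be filled in later. If so, we would like to fill them in within QPTL, where the decision procedures of [7] apply. General mathematics offers little help here. By Szpilrajn's theorem [24] a completion always exists, but the proof uses the axiom of choice. Counting, discounting and averaging changes all give explicit total relations, but these need not be ω-regular, and they need not respect the given comparisons.

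We show that no Borel construction can succeed where QPTL fails. Either a QPTL similarity relation has a QPTL completion, or there is a reference trace at which it has no Borel completion at all. Both cases arise for simple relations. The subset relation of [7] can be completed. If its operator $\Box$ is replaced by $\Diamond\Box$, so that transient changes are ignored, it cannot.

The key insight is that each failed attempt at a completion carries information. We construct increasingly fine ω-regular total preorders. If the $n$-th attempt still ties two worlds that must be separated, it yields an $n$-bit counter made of traces. The counters for different $n$ may be unrelated, so there is no evident limit to take. However, a finite automaton distinguishes only finitely many kinds of blocks at each level of a counter. We can therefore assemble an infinite counter from blocks that belong to different finite ones, and an infinite counter rules out every Borel completion.

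**Contributions.** We prove the following for QPTL-definable similarity relations over QPTL-definable universes:

- A QPTL completion exists iff there is a Borel completion at each reference trace, iff the relation contains no infinite counter. In particular, every relation given by a recurrence property can be completed (Section 4.1).
- If there is a compatible Borel distance at each reference trace, then there are compatible distances whose comparison is QPTL-definable (Section 4.2).
- If the Limit Assumption holds for all sets of worlds, then some QPTL completion satisfies it too (Section 4.3).
- We characterize when QPTL can choose one representative from each class of equally similar worlds, and show that this is decidable (Section 4.4).
- The existence of a QPTL completion is $\Sigma^0_1$-complete (Section 4.5).

Section 2 recalls temporal logics and automata, and Section 3 introduces completions and counters. Section 4.6 applies completions to the counterfactual operators. All proofs are in Appendix B.

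**Related Work.** Lewis [18] compares partial and total orderings of worlds without regard to definability. In the temporal setting, Finkbeiner et al. [6] synthesize causes for ω-regular similarity relations, and Carelli et al. [5] study the topology and size of these causes. Both take the similarity relation as given.

The closest earlier results come from descriptive set theory. Building on Harrington, Marker and Shelah [9], Kanovei [12] proved that a Borel order either has a Borel linearization or contains a copy of the order $<_0$ used below. The corresponding dichotomies for equivalence relations and graphs are due to Harrington, Kechris and Louveau [8] and to Kechris, Solecki and Todorcevic [14]. Our obstructions, the repeated doubling of finite configurations, and the category arguments come from this tradition; see Miller [19]. Those theorems produce Borel objects. Our contribution is that, for ω-regular input, the objects can be produced by finite automata. Such a transfer does not hold for every combinatorial problem: Barceló, Figueira and Morvan [1] give a countable automatic graph that is 2-colorable but has no regular 2-coloring.

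For ω-automatic structures, Kuske and Lohrey [16] observed that regular sets of representatives need not exist, and Hjorth et al. [10] found a structure with no injective presentation. Kaiser, Rubin and Bárány [11] obtained regular representatives when there are countably many classes. We extend this to an exact, decidable criterion, using their idea of shuffling the blocks of a Ramsey factorization. Khoussainov and Minnes [15] bounded the height of well-founded automatic partial orders on finite words by $\omega^\omega$. The same bound appears in Section 4.3.

## 2 Temporal Logics and Automata

A *trace* is an infinite word $x = x[0]x[1]\ldots$ over a finite alphabet, usually $\Sigma = 2^{AP}$. We write $x[\ell,m)$ for its factor from position $\ell$ to position $m-1$. QPTL extends linear-time temporal logic with quantifiers over propositions.

A relation on traces is *regular* if a Büchi automaton accepts its tuples, read synchronously. The regular relations are effectively the same as those definable in QPTL [23] or in monadic second-order logic [3]. They are closed under Boolean operations and quantification over traces, and the truth of sentences built in this way is decidable. Positions and finite words can be encoded as traces, so we may quantify over them as well. A function is regular if its graph is.

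We will often compare sets of finite words. Order finite words first by length and then lexicographically. For sets $K \neq K'$, let $K <_{\mathrm{lex}} K'$ if the first word in their symmetric difference belongs to $K'$. This is a linear order that extends strict inclusion. If $u \in K(x)$ is a regular relation between $u$ and $x$, then $K(x) \leq_{\mathrm{lex}} K(y)$ is a regular relation between $x$ and $y$.

Traces carry the usual topology, whose basic open sets $[u]$ consist of the traces with prefix $u$. The *Borel* sets arise from these by complements and countable unions. Every regular relation is Borel.

## 3 Similarity Relations

### 3.1 Completions

For a preorder $\leq$, we write $x < y$ if $x \leq y$ and $y \not\leq x$. We call $x$ and $y$ *tied* if $x \leq y$ and $y \leq x$.

**Definition 1 (Similarity Relation).** Let $\mathcal T$ and $\mathcal U$ be regular sets of traces, the *reference traces* and the *universe*. A *similarity relation* is a family $(\leq_t)_{t\in\mathcal T}$ of preorders on $\mathcal U$. It is *regular* if $\{(t,x,y) \mid x \leq_t y\}$ is regular.

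In [7], the reference trace $t$ is moreover a least element of $\leq_t$. Our constructions do not need this property, and completions preserve it. A single preorder is the special case in which $\mathcal T$ is a singleton.

**Definition 2 (Completion).** A *completion* of a preorder $\leq$ is a total preorder $\sqsubseteq$ on the same set such that $x \leq y$ implies $x \sqsubseteq y$, and $x<y$ implies $x \sqsubset y$. A function $d$ into $[0,\infty]$ is a *compatible distance* if the relation $d(x) \leq d(y)$ is a completion. A completion of a similarity relation consists of a completion of each $\leq_t$.

**Example 3.** Fix a nonempty set $X \subseteq AP$. The *changes* of $x$ with respect to $t$ are the pairs $(n,p) \in \mathbb N\times X$ such that $x[n]$ and $t[n]$ disagree on $p$. The subset relation of [7] has $x \leq_t y$ iff

$$\Box \bigwedge_{p \in X} \big( (p_t \not\leftrightarrow p_x) \rightarrow (p_t \not\leftrightarrow p_y) \big).$$

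On the full universe, the number of changes is not a compatible distance, because it ties all traces with infinitely many changes. There is nevertheless a simple regular completion. List the pairs $(n,p)$ chronologically, find the first that is a change of exactly one of the two traces, and declare that trace to be the less similar one.

### 3.2 Counters

Read a sequence $a \in 2^\omega$ as a binary number whose least significant bit comes first, and let $\mathrm{val}_k(a) = \sum_{i<k} a[i]2^i$. Write $a <_0 b$ if $a$ and $b$ differ at a finite, nonempty set of positions, and $b$ has the 1 at the last of them. Equivalently, $<_0$ is the transitive closure of the *increments*

$$1^j0c \;\mapsto\; 0^j1c \qquad (j \geq 0,\ c \in 2^\omega).$$

If $a <_0 b$, then $\mathrm{val}_k(a) < \mathrm{val}_k(b)$ for all large $k$.

**Definition 4 (Counter).** A *counter* in a preorder $\leq$ on $\mathcal U$ is a continuous map $f \colon 2^\omega \to \mathcal U$ such that $a <_0 b$ implies $f(a) < f(b)$.

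**Example 5.** When explaining long-run behavior, one may wish to disregard transient changes. Replace $\Box$ by $\Diamond\Box$ in Example 3. Take the full universe, $t = \emptyset^\omega$ and $p \in X$. Let $f(a)$ be the concatenation, for $k = 1,2,\ldots$, of the blocks

$$\{p\}^{\mathrm{val}_k(a)}\;\emptyset^{\,2^k - \mathrm{val}_k(a)}.$$

If $a <_0 b$, then in almost every block the changes of $f(a)$ form a proper subset of those of $f(b)$. Hence $f$ is a counter in $\leq_t$.

## 4 Regular Completions

### 4.1 Total Similarity

Our main theorem says that counters are the only obstacle to totality.

**Theorem 6.** *For a regular similarity relation, the following are equivalent:*

1. *It has a regular completion.*
2. *Each $\leq_t$ has a Borel completion.*
3. *No $\leq_t$ contains a counter.*

Condition 2 assumes nothing about how the completion depends on $t$. Condition 1 nevertheless provides one formula for all reference traces, including those that are not lasso-shaped.

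For the intuition behind the proof, consider finite words first. There we could compare the sets $\{z \mid z \leq x\}$ by $\leq_{\mathrm{lex}}$. Traces have no regular well-order, so we instead record the finite prefixes of certain configurations of traces that reach below $x$. If $x<y$ remain tied, then a configuration below $y$ can be imitated below $x$, up to any desired prefix. Applied to the two ends of a chain of tied worlds, this places a second copy of the chain below the first and adds one bit to a counter.

**Corollary 7.** *A regular similarity relation has a regular completion if*

- (a) *it is the restriction to $\mathcal T\times\mathcal U^2$ of a recurrence property, i.e., one accepted by a deterministic Büchi automaton, or*
- (b) *no $\leq_t$ has an uncountable set of pairwise incomparable worlds.*

Part (a) includes safety, guarantee and obligation properties. Example 5 is a persistence property and has no regular completion, so (a) extends to no further class of the temporal hierarchy.

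### 4.2 Distances

A total preorder need not come from a real-valued distance, as the lexicographic order on pairs of reals shows. Whether similarity can be measured by a single number is thus a separate question. It has the same kind of answer.

**Theorem 8.** *Suppose that each $\leq_t$ of a regular similarity relation has a compatible Borel distance. Then there are compatible distances $d_t \colon \mathcal U \to [0,1]$ such that $\{(t,x,y) \mid d_t(x) \leq d_t(y)\}$ is regular.*

The new distances respect all comparisons made by $\leq_t$. They may order incomparable worlds differently from the original distances.

### 4.3 The Limit Assumption

We say that a similarity relation satisfies the *Limit Assumption* if, for each $t$, every nonempty set of worlds has a $<_t$-minimal element. This quantifies over all sets, definable or not, and means that no $<_t$ has an infinite descending chain. An arbitrary completion may destroy the property, for instance by arranging incomparable worlds in a descending chain. This can always be avoided within QPTL.

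**Theorem 9.** *Every regular similarity relation that satisfies the Limit Assumption has a regular completion that satisfies it too. The completion can be chosen so that, for some $n\in\mathbb N$ and all $t$, its tie classes have order type at most $\omega^n$.*

In the language of verification, every transitive, well-founded ω-regular relation has an ordinal ranking function whose values a finite automaton can compare.

### 4.4 Ties

Besides incomparable worlds, a similarity relation may have many equally similar ones. We say that it has *regular representatives* if there is a regular set $M \subseteq \mathcal T\times\mathcal U$ such that, for each $t$, the set $\{x \mid (t,x) \in M\}$ meets every tie class of $\leq_t$ exactly once.

**Theorem 10.** *From a regular similarity relation one can compute a number $N$ such that the following are equivalent:*

1. *It has regular representatives.*
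2. *For each $t$, some Borel total preorder on $\mathcal U$ has the same tie classes as $\leq_t$.*
3. *For each $t$, every trace lies in the topological closure of at most $N$ tie classes of $\leq_t$.*

*These conditions are decidable.*

Since equivalence relations are preorders, the theorem covers all ω-regular equivalence relations. Condition 2 holds whenever a Borel real-valued function is constant on each class and distinguishes different classes. In particular, it holds if there are only countably many classes, which is the case treated in [11].

An *ω-automatic presentation* describes a structure as the quotient of a regular set of traces, equipped with regular relations, by a regular congruence. It is *injective* if the congruence is equality.

**Corollary 11.**

- (a) *If each $\leq_t$ of a regular similarity relation has a Borel completion that creates no new ties, then there is a regular completion that creates no new ties.*
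- (b) *Every ω-automatic structure that has a linear order of its domain among its relations has an injective ω-automatic presentation.*

### 4.5 Finding a Completion

It is decidable whether a given formula defines a completion. Enumerating formulas therefore finds one whenever the conditions of Theorem 6 hold. In contrast to Theorem 10, there is no way to know when to stop.

**Theorem 12.** *Whether a regular similarity relation has a regular completion is $\Sigma^0_1$-complete. This holds even if $\mathcal T=\mathcal U = \Sigma^\omega$ and each $\leq_t$ is a partial order with least element $t$.*

Consequently, no computable function of the input bounds the size of the smallest completion.

### 4.6 Counterfactuals

We close by returning to the operators of [7]. Fix an antecedent $\varphi$ and a consequent $\psi$. A *counterexample* is a world satisfying $\varphi\land\lnot\psi$, and a *witness* is a $\varphi$-world with no counterexample at or below it.

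'Would' holds if there is a witness or there is no $\varphi$-world. 'Universal Would' holds if every $\varphi$-world has a witness at or below it. 'Might' and 'Existential Might' are their duals. On total preorders, the four operators reduce to Lewis' two [7].

**Proposition 13.** *Suppose that a regular similarity relation satisfies the conditions of Theorem 6. For all QPTL formulas $\varphi,\psi$ and each of the four operators, there is a regular completion under which the resulting counterfactual keeps its truth value at every reference trace.*

The completion may depend on the counterfactual. For such relations, each individual verdict of the non-total theory is thus a verdict of Lewis' theory under a definable way of filling in the missing comparisons.

## 5 Conclusion

We have characterized when non-total similarity on traces is an incomplete description of a definable total similarity. For ω-regular relations, finite automata match Borel constructions at supplying completions, distances and representatives. Where they fail to supply a completion, the relation contains an infinite counter. Hence a definable completion can be impossible only if the Limit Assumption fails as well, which connects two central themes of [7].

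It remains open how large completions must be for relations given by safety or recurrence properties. It would also be interesting to know whether the results extend from traces to infinite trees, where the worlds could be entire reactive systems.

## A Additional Preliminaries

### A.1 Profiles and Uniformization

We represent a run of a Büchi automaton by the trace whose $i$-th letter is the state reached after reading position $i$. A run *succeeds in* a block of positions if it has an accepting state at one of them.

The *profile* of a nonempty finite word records, for each pair of states, whether the word labels a path from the first to the second, and whether it labels such a path that enters an accepting state. There are finitely many profiles. If two traces are cut into blocks with the same sequence of profiles, then the automaton accepts both or neither.

We use the *uniformization theorem* [22, 4]: every regular binary relation on traces contains the graph of a regular function with the same domain.

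### A.2 Baire Category

A set is *meager* if it is a countable union of nowhere dense sets, and *comeager* if its complement is meager. We use the following facts about $2^\omega$ and its square [13, Sections 8 and 19].

- Countable intersections of comeager sets are comeager and nonempty.
- A nonmeager Borel set is comeager in some basic open set.
- A dense $G_\delta$ set, i.e., a dense countable intersection of open sets, is comeager.
- Preimages of comeager sets under continuous open maps are comeager.
- A comeager subset of the square has a comeager section (Kuratowski–Ulam).
- For a meager binary relation, there is an uncountable set in which no two distinct points are related (Mycielski).

If $C$ is comeager in $[r]$, then $C$ contains both $r0c$ and $r1c$ for some $c$. Indeed, each of the two conditions holds for comeager many $c$.

## B Proofs

We first absorb the reference trace into the worlds. Regard $W = \mathcal T\times\mathcal U$ as a regular set of traces over a product alphabet $\Gamma$, and put

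$$(t,x) \leq (t',y) \quad\text{iff}\quad t=t' \text{ and } x \leq_t y .$$

This is a regular preorder. A regular completion of it restricts, on the *fibers* $\{t\}\times\mathcal U$, to a regular completion of the similarity relation. Fix Büchi automata for $\leq$ and $<$.

An *extension* is a regular total preorder on $W$ that contains $\leq$. An extension is a completion iff it ties no pair $x<y$.

### B.1 Gluing Finite Approximations

Let $V$ be a set, with maps $\kappa_k \colon V \to V_k$ into finite sets for $k \geq 1$. Fix a set of *links*. Each link consists of a pair $(a,b) \in V^2$, a relation $R \in \{\leq,<\}$, and a *level* $j \geq 1$.

An *$n$-scheme* is a list of maps $w_k \colon V_k \to \Gamma^{m_k}$, for $1 \leq k \leq n$ and arbitrary lengths $m_k \geq 1$, with the following property. For each link $(a,b,R,j)$ with $j \leq n$, the automaton for $R$ has a run from an initial state on the pair

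$$\big(w_1(\kappa_1 a)\cdots w_n(\kappa_n a),\ \ w_1(\kappa_1 b)\cdots w_n(\kappa_n b)\big)$$

that succeeds in each of the blocks $j,\ldots,n$.

**Lemma 14 (Gluing).** *If $n$-schemes exist for all $n$, then there are maps $w_k \colon V_k\to\Gamma^{m_k}$, with $m_k\geq1$, such that $f(a) = w_1(\kappa_1a)\,w_2(\kappa_2a)\cdots$ satisfies $f(a) \mathrel R f(b)$ for every link $(a,b,R,j)$.*

*Proof.* The *signature* of $w_k$ is the table of the profiles, in both automata, of the pairs $(w_k(v),w_k(v'))$ for $v,v' \in V_k$. For each $k$ there are finitely many signatures. Whether a list of maps is a scheme depends only on their signatures, and initial segments of schemes are schemes.

The signature lists of schemes therefore form an infinite, finitely branching tree. By König's lemma it has an infinite branch. For each $k$, choose any $w_k$ with the $k$-th signature on this branch. Then $w_1,\ldots,w_n$ is a scheme for every $n$.

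Fix a link of level $j$. For each $n \geq j$, there is a run on the first $n$ blocks of $(f(a),f(b))$ that succeeds in blocks $j,\ldots,n$. A second application of König's lemma gives an infinite run that succeeds in every block from $j$ on. This run is accepting. ∎

### B.2 Doubling

Fix words $\lambda_j,\mu_j \in 2^j$ for all $j \geq 0$, so that $\lambda_0$ and $\mu_0$ are empty. Let $R_0$ be $<$, and let $R_j$ be $\leq$ for $j\geq 1$.

For $k \geq 1$, a *$k$-configuration* $X$ consists of

- worlds $x_a \in W$ for $a \in 2^k$, and
- for each $j<k$ and $c \in 2^{k-1-j}$, an accepting run $\rho_{j,c}$ of the automaton for $R_j$ on $(x_{\lambda_j0c},\,x_{\mu_j1c})$.

We regard $X$ as a single trace over a finite product alphabet. The set of $k$-configurations is then regular.

For $b \in \{0,1\}$, the *$b$-half* of a $(k+1)$-configuration is the $k$-configuration formed by its worlds $x_{ab}$ and its runs $\rho_{j,cb}$ with $j<k$. Conversely, let $X'$ and $X$ be $k$-configurations with $x'_{\lambda_k} \leq x_{\mu_k}$. Adding one run for this comparison *joins* them into a $(k+1)$-configuration with 0-half $X'$ and 1-half $X$.

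**Lemma 15 (Doubling).** *Suppose that for every $n$ there are sets $\mathcal C_k$ of $k$-configurations, for $1 \leq k \leq n$, such that*

- *$\mathcal C_1 \neq \emptyset$, and*
- *for $k<n$, every nonempty finite prefix of a member of $\mathcal C_k$ is a prefix of both halves of some member of $\mathcal C_{k+1}$.*

*Then there is a continuous map $f$ from $2^\omega$ into a single fiber of $W$ such that $f(\lambda_j0c) \mathrel{R_j} f(\mu_j1c)$ for all $j\geq0$ and $c \in 2^\omega$.*

*Proof.* Take $V = 2^\omega$ and $\kappa_k(a) = a[0,k)$. The links are $(\lambda_j0c,\ \mu_j1c,\ R_j,\ j+1)$.

Fix $n$. Choose $X_1 \in \mathcal C_1$ and put $\ell_0 = 0$. Given $X_k$, choose $\ell_k>\ell_{k-1}$ so that all of its finitely many runs succeed in $[\ell_{k-1},\ell_k)$. If $k<n$, choose $X_{k+1} \in \mathcal C_{k+1}$ so that both halves agree with $X_k$ below position $\ell_k$.

By induction, the world of $X_n$ with index $a$ agrees below $\ell_k$ with the world of $X_k$ with index $a[0,k)$. Likewise, for $j<k$, each run $\rho_{j,c}$ of $X_n$ agrees below $\ell_k$ with a run of $X_k$. It therefore succeeds in $[\ell_{k-1},\ell_k)$.

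For $v\in 2^k$, let $w_k(v)$ be the factor at $[\ell_{k-1},\ell_k)$ of the world of $X_k$ with index $v$. The runs of $X_n$ show that $w_1,\ldots,w_n$ is an $n$-scheme.

Lemma 14 now gives a continuous $f$ that satisfies all links. Its values lie in $W$, because every sequence belongs to a link $(0c,1c)$. By induction on $k$, any two sequences that agree from position $k$ on are connected by an undirected path of links. Comparable worlds have the same first component. Hence the first component of $f$ is constant on the dense set of eventually zero sequences, and by continuity it is constant everywhere. ∎

### B.3 Completions

**Lemma 16.** *Let $\preceq$ be a Borel preorder on $2^\omega$ that contains $<_0$. If it is nonmeager, and in particular if it is total, then it has a comeager tie class.*

*Proof.* A total preorder and its converse cover the square, so it is nonmeager.

A nonmeager Borel preorder is comeager in some box $[s]\times[s']$. By extending $s$ and $s'$, we can arrange $|s|=|s'|=n$ for any sufficiently large $n$. For all $r,r' \in 2^n$ and comeager many pairs $(c,c')$, we then have

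$$r0c \;<_0\; s1c \;\preceq\; s'0c' \;<_0\; r'1c'.$$

Thus $\preceq$ is comeager in $[r0]\times[r'1]$. As $n$, $r$ and $r'$ vary, these boxes have dense union, so $\preceq$ is comeager. Its converse is then comeager too, and so is their intersection, the tie relation. By Kuratowski–Ulam, some tie class is comeager. ∎

*Proof of Theorem 6.* (1 ⇒ 2) Sections of regular relations are Borel.

(2 ⇒ 3) Suppose that $\leq_t$ has a Borel completion $\sqsubseteq$ and a counter $f$. Define $a \preceq b$ iff $f(a) \sqsubseteq f(b)$. By Lemma 16, $\preceq$ has a comeager tie class, which contains $0c$ and $1c$ for some $c$. But $0c <_0 1c$ implies $f(0c) \sqsubset f(1c)$, a contradiction.

(3 ⇒ 1) Suppose that there is no regular completion. Then every extension ties some pair $x<y$. We apply Lemma 15 with $\lambda_j = 1^j$ and $\mu_j = 0^j$.

Fix $n$. We define extensions $P_n,P_{n-1},\ldots,P_1$, beginning with $P_n = W\times W$. Given $P_{k+1}$, let $K_k(x)$ be the set of nonempty finite prefixes of those $k$-configurations $X'$ for which

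$$x'_{\lambda_k} \leq x \quad\text{and all worlds of } X' \text{ are tied with } x \text{ in } P_{k+1}.$$

Let $P_k$ compare worlds first by $P_{k+1}$ and, in case of a tie, by $K_k(x) \leq_{\mathrm{lex}} K_k(y)$. This is a regular total preorder. If $x \leq y$ are tied in $P_{k+1}$, then transitivity gives $K_k(x) \subseteq K_k(y)$. Hence $P_k$ is an extension.

Let $\mathcal C_k$ consist of the $k$-configurations whose worlds are all tied in $P_k$. Since $P_1$ ties a strict pair, $\mathcal C_1$ is nonempty.

Let $k<n$, and let $u$ be a nonempty prefix of $X \in \mathcal C_k$. The worlds of $X$ are also tied in $P_{k+1}$, so $X$ itself shows that $u \in K_k(x_{\lambda_k})$. As $x_{\lambda_k}$ and $x_{\mu_k}$ are tied in $P_k$, we get $u \in K_k(x_{\mu_k})$. Thus $u$ is a prefix of a configuration $X'$ with $x'_{\lambda_k} \leq x_{\mu_k}$ whose worlds are tied with $x_{\mu_k}$ in $P_{k+1}$. Joining $X'$ and $X$ gives the required member of $\mathcal C_{k+1}$.

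Lemma 15 yields a continuous map $f$ into one fiber that is weakly increasing along all increments and satisfies $f(0c)<f(1c)$. If $a <_0 b$, then $1a <_0 0b$, and hence

$$f(0a) < f(1a) \leq f(0b).$$

So $a \mapsto f(0a)$ is a counter in that fiber. ∎

*Proof of Corollary 7.* By Theorem 6 it suffices to exclude a counter $f$ in any $\leq_t$. Given one, define $a \preceq b$ iff $f(a) \leq_t f(b)$. This Borel preorder contains $<_0$ and never ties $0c$ with $1c$. By Lemma 16 it is meager.

In case (a), the relation $\preceq$ is $G_\delta$, because recurrence properties are $G_\delta$ and $f$ is continuous. It is also dense, since it contains $(r0c,r'1c)$ whenever $|r|=|r'|$. It is therefore comeager, a contradiction.

In case (b), Mycielski's theorem gives uncountably many pairwise $\preceq$-incomparable sequences. Their images are pairwise incomparable in $\leq_t$, again a contradiction. ∎

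### B.4 Distances

*Proof of Theorem 8.* Choose words $r_j \in 2^{j-1}$, for $j \geq 1$, such that every finite binary word is a prefix of some $r_j$. We use configurations with $\lambda_j = 1r_j$ and $\mu_j = 0r_j$. Call the pairs $(x_{0c},x_{1c})$ the *strict pairs* of a configuration.

Fix $n$. We define regular relations $G_n \supseteq \cdots \supseteq G_1$, where $G_n$ is $<$. Given $G_{k+1}$, let $K_k(x)$ be the set of nonempty finite prefixes of those $k$-configurations $X'$ whose strict pairs lie in $G_{k+1}$ and for which $x'_{\lambda_k} \leq x$. Then $x \leq y$ implies $K_k(x) \subseteq K_k(y)$. Put

$$G_k = \{(x,y) \in G_{k+1} \mid K_k(x) = K_k(y)\}.$$

Suppose first that $G_1 = \emptyset$ for some $n$. Take the alphabets of configurations for different $k$ to be disjoint, and let $K(x) = \bigcup_{k<n} K_k(x)$. Number all finite words as $u_1,u_2,\ldots$ in length-lexicographic order, and define

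$$d(x) = \sum_{i\,:\,u_i \in K(x)} 3^{-i}.$$

Then $d(x) \leq d(y)$ iff $K(x) \leq_{\mathrm{lex}} K(y)$, which is a regular relation. If $x \leq y$, then $K(x) \subseteq K(y)$. If $x<y$, the inclusion is proper because $G_1$ is empty. The restrictions of $d$ to the fibers are the desired distances.

Now suppose that $G_1 \neq \emptyset$ for every $n$. Let $\mathcal C_k$ consist of the $k$-configurations whose strict pairs lie in $G_k$, so that $\mathcal C_1\neq\emptyset$. If $k<n$ and $u$ is a nonempty prefix of $X \in \mathcal C_k$, then

$$u \in K_k(x_{1r_k}) = K_k(x_{0r_k}).$$

The membership holds by virtue of $X$ itself, and the equality holds because $(x_{0r_k},x_{1r_k}) \in G_k$. Take a configuration $X'$ that puts $u$ into $K_k(x_{0r_k})$. Joining $X'$ and $X$ gives a member of $\mathcal C_{k+1}$ whose halves both begin with $u$.

By Lemma 15, there is a continuous map $f$ into one fiber such that, for all $c$ and $j\geq1$,

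$$f(0c) < f(1c) \qquad\text{and}\qquad f(1r_j0c) \leq f(0r_j1c).$$

Let $d$ be a compatible Borel distance on this fiber. For rational $q$, put

$$C_q = \{c \mid d(f(0c)) < q < d(f(1c))\}.$$

These Borel sets cover $2^\omega$, so one of them is comeager in a basic open set, and hence in some $[r_j]$. Choose $c$ such that $r_j0c$ and $r_j1c$ both belong to this $C_q$. Then

$$q < d(f(1r_j0c)) \leq d(f(0r_j1c)) < q,$$

a contradiction. ∎

### B.5 The Limit Assumption

*Proof of Theorem 9.* By assumption, $W$ has no infinite descending chain.

Given *cuts* $0=\ell_0<\ell_1<\cdots<\ell_k$, call $[\ell_{i-1},\ell_i)$ block $i$. A *$k$-tower* for these cuts is a chain $z_0>z_1>\cdots>z_k$ in $W$ such that

- for $1 \leq i<k$, the traces $z_i$ and $z_{i+1}$ agree below $\ell_{i-1}$, and
- for $1 \leq i \leq k$, the automaton for $<$ has an accepting run on $(z_i,z_{i-1})$ that succeeds in each of the blocks $i,\ldots,k$.

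*Towers have bounded height.* Apply Lemma 14 with $V=\mathbb N$, $\kappa_k(i) = \min(i,k+1)$, and the links $(i,\,i-1,\,<,\,i)$ for $i \geq 1$. In an $n$-tower, all $z_i$ with $i \geq k+1$ agree on block $k$. Letting $w_k(i)$ be block $k$ of $z_{\min(i,n)}$ therefore gives an $n$-scheme. If there were $n$-towers for all $n$, the lemma would give a chain $f(0)>f(1)>\cdots$. Hence there is an $n$ for which no $n$-tower exists, whatever the cuts.

*Construction.* We define well-founded extensions $P_0,P_1,\ldots$ and regular functions $0=\ell_0<\ell_1<\cdots$ from $W$ to $\mathbb N$. The functions $\ell_0,\ldots,\ell_k$ will be constant on each tie class of $P_k$. We maintain the following invariant.

> $(I_k)$ If $x<y$ are tied in $P_k$, then there is a $k$-tower for the cuts $\ell_0(x),\ldots,\ell_k(x)$ such that $y \leq z_k$ and, if $k \geq 1$, the traces $z_k$ and $x$ agree below $\ell_{k-1}(x)$.

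Start with $P_0 = W\times W$. The tower $z_0=y$ establishes $(I_0)$.

Given $P_k$ and $\ell>\ell_k(x)$, consider all $(k+1)$-towers for the cuts $\ell_0(x),\ldots,\ell_k(x),\ell$ that satisfy $x \leq z_{k+1}$. Let $D(x,\ell)$ be the set of the prefixes $z_{k+1}[0,\ell_k(x))$ that occur in them. These sets grow with $\ell$ and are contained in the finite set $\Gamma^{\ell_k(x)}$. Let $D(x)$ be their union, and let $\ell_{k+1}(x)$ be the least $\ell>\ell_k(x)$ with $D(x,\ell) = D(x)$.

The preorder $P_{k+1}$ compares worlds first by $P_k$, then by $D(x)$ in the reverse of $\leq_{\mathrm{lex}}$, and finally by $\ell_{k+1}(x)$. It is total and regular.

To see that it is an extension, let $x \leq y$ be tied in $P_k$. They have the same cuts, so $D(x,\ell) \supseteq D(y,\ell)$ for all $\ell$, and hence $D(x) \supseteq D(y)$. If this inclusion is proper, then $x$ comes first. If $D(x)=D(y)$, then $\ell_{k+1}(x) \leq \ell_{k+1}(y)$.

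On each tie class of $P_k$, the function $D$ takes finitely many values. The class is thus split into a well-ordered sequence of classes of order type below $\omega^2$. By induction, $P_{k+1}$ is well-founded and has order type at most $\omega^{2(k+1)}$.

To prove $(I_{k+1})$, let $x<y$ be tied in $P_{k+1}$. Take the tower provided by $(I_k)$ and append $z_{k+1}=x$. This is a $(k+1)$-tower once its last cut is large enough, because all its runs are accepting. Therefore

$$x[0,\ell_k(x)) \in D(x) = D(y) = D(y,\ell_{k+1}(y)).$$

Since $x$ and $y$ have the same cuts, this is exactly $(I_{k+1})$.

As there is no $n$-tower, $(I_n)$ shows that $P_n$ ties no strict pair. Its restrictions to the fibers form the desired completion. ∎

### B.6 Ties

*Proof of Theorem 10.* Let $\approx$ be the tie relation on $W$. Fix a Büchi automaton for it, and let $N$ be the square of the number of its possible profiles. Condition 3 is then a monadic second-order sentence, so it is decidable.

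(1 ⇒ 2) Compare worlds by the lexicographic order of their representatives.

(3 ⇒ 1) For $x\in W$, let $g(x)$ be the lexicographically least trace in the closure of its tie class. Such a trace exists in every nonempty closed set. The function $g$ is regular, is constant on classes, and preserves the first component. By Condition 3, at most $N$ classes share a value of $g$.

Apply the uniformization theorem to $\{(g(x),x) \mid x \in W\}$. The range of the resulting function is regular and contains exactly one world for each value of $g$. Keep these worlds as representatives, remove their classes, and repeat with the remaining regular set. After $N$ rounds, every class has exactly one representative.

(2 ⇒ 3) Suppose that a trace $r$ lies in the closures of $N+1$ distinct classes in one fiber, and choose worlds $x_0,\ldots,x_N$ from these classes. By Ramsey's theorem [21], there are positions $0<\ell_0<\ell_1<\cdots$ such that, for each $i$, the profiles of

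$$\big(r[0,\ell_k),\ x_i[0,\ell_k)\big) \qquad\text{and}\qquad \big(x_i[\ell_k,\ell_{k+1}),\ x_i[\ell_k,\ell_{k+1})\big)$$

do not depend on $k$. By the choice of $N$, two of the worlds, say $x \not\approx y$, agree on both profiles.

Identify $2^\omega$ with the power set of $\mathbb N$. Let $f(A)$ be the trace that begins with $y[0,\ell_0)$ and, on $[\ell_k,\ell_{k+1})$, follows $y$ if $k \in A$ and $x$ otherwise. The map $f$ is continuous.

For each $k$, there is a world $r' \approx x$ that agrees with $r$ below $\ell_k$. Replacing the prefix $x[0,\ell_k)$ of $x$ by $y[0,\ell_k)$ leaves the profile against $r'$ unchanged. The resulting trace is therefore tied with $r'$, which gives

$$f(\{0,\ldots,k-1\}) \approx x \qquad\text{for all } k\geq0. \tag{$*$}$$

For $A \subseteq B$, the sequence of block profiles of $(f(A),f(B))$ depends only on $B\setminus A$, because the diagonal blocks of $x$ and $y$ have the same profile. Hence there is a family $\mathcal D$ of sets such that, whenever $A\subseteq B$,

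$$f(A) \approx f(B) \quad\text{iff}\quad B\setminus A \in \mathcal D .$$

This family has four properties:

- It contains $\emptyset$, since $f(\mathbb N)=y\approx y$. Thus all $f(A)$ lie in $W$, and hence in the given fiber.
- It contains all singletons, by $(*)$.
- It is closed under finite disjoint unions, by transitivity.
- It does not contain $\mathbb N$, since $f(\emptyset) \approx x \not\approx y = f(\mathbb N)$.

In particular, sets that differ finitely have tied images. Pull back the total preorder of Condition 2 along $f$. By Lemma 16, there is a comeager set $C$ whose image lies in one $\approx$-class.

The four sets

$$B\setminus A,\qquad B\cup A,\qquad B\cap A,\qquad B\cup(\mathbb N\setminus A)$$

are continuous open functions of $(A,B)$, since each applies a surjective Boolean operation at every position. We can therefore choose $(A,B)$ so that all four lie in $C$. The first two show that $A \in \mathcal D$, and the last two show that $\mathbb N\setminus A \in \mathcal D$. Hence $\mathbb N \in \mathcal D$, a contradiction. ∎

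*Proof of Corollary 11.* (a) Theorem 6 gives a regular completion, and Theorem 10 gives regular representatives for the original tie classes. Break the ties of the completion by comparing these representatives lexicographically.

(b) In any presentation, the linear order is given by a regular total preorder whose tie relation is the congruence. By Theorem 10, the congruence has a regular set of representatives. Restrict the presentation to this set. ∎

### B.7 Undecidability

*Proof of Theorem 12.* Membership in $\Sigma^0_1$ follows by enumerating formulas. For hardness we use Berger's theorem [2]: it is $\Sigma^0_1$-complete whether a finite set of Wang tiles fails to tile the plane.

*Rows.* A *row* is a finite sequence of horizontally matching tiles, exactly one of which is highlighted. Write $r \to r'$ if the two rows have equal length, $r'$ fits on top of $r$, and the highlight moves one step to the right. A path of $n$ rows has width at least $n$. Hence arbitrarily long paths exist iff arbitrarily large squares can be tiled, which holds iff the plane can be tiled.

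*Tables.* A *table* $x$ is a nonempty finite sequence of rows $x(0),x(1),\ldots$, together with a set $M(x)$ of *marked* indices that contains $0$. We write it as a word in which each row is preceded by a separator that indicates whether its index is marked.

Suppose that $x$ and $y$ have the same length, have their separators at the same positions, and satisfy $M(y) \subseteq M(x)$. For an index $i$, let $j$ be the last mark of $y$ with $j \leq i$, and let $\delta_i(x,y)$ be the number of marks of $x$ in $(j,i]$. For such tables, put $x \lhd y$ if

1. after each mark of $y$ there is a next mark of $x$, and it is not a mark of $y$;
2. $\delta_i(x,y)=0$ implies $y(i)=x(i)$, and $\delta_i(x,y)=1$ implies $y(i) \to x(i)$.

A finite automaton can check these conditions. The relation is irreflexive by Condition 1.

For transitivity, let $x \lhd y \lhd z$. Condition 1 holds for $(x,z)$ because $M(z) \subseteq M(y)$. Given $i$, let $j \leq j'$ be the last marks of $z$ and $y$, respectively, that are at most $i$. If $j=j'$, then $z(i)=y(i)$ and $\delta_i(x,z)=\delta_i(x,y)$, so Condition 2 is inherited. If $j<j'$, then $x$ marks $j'$ and, by Condition 1, an index strictly between $j$ and $j'$. Hence $\delta_i(x,z) \geq 2$, and there is nothing to check.

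*Chains correspond to paths.* Let $x_0 \lhd \cdots \lhd x_n$. Put $i_n=0$, and for $k<n$ let $i_k$ be the next mark of $x_k$ after $i_{k+1}$. The interval $(i_{k+1},i_k]$ contains exactly one mark of $x_k$ and no mark of any later table in the chain. Thus $\delta_{i_0}(x_k,x_{k+1})=1$ for all $k<n$, and so

$$x_n(i_0) \to x_{n-1}(i_0)\to\cdots\to x_0(i_0).$$

Conversely, let $r_0 \to \cdots \to r_n$. For $0\leq k\leq n$, define a table $x_k$ with $2^n$ rows. Its marks are the multiples of $2^k$, and $x_k(i)=r_m$, where $m$ is the number of ones in the binary expansion of $\lfloor i/2^k\rfloor$. For $k<n$, the number $\delta_i(x_k,x_{k+1})$ is bit $k$ of $i$, so $x_k \lhd x_{k+1}$.

Hence $\lhd$ has arbitrarily long chains iff the plane can be tiled.

*The similarity relation.* Consider traces of the form $x^1\#x^2\#\cdots$, where each $x^k$ is a table. Put $x \prec y$ if both traces have this form, have $\#$ at the same positions, and satisfy $x^k \lhd y^k$ for almost all $k$. This is a regular strict partial order. Embed the alphabet into some $2^{AP}$, and define on all traces

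$$x \leq_t y \quad\text{iff}\quad x=t, \ \text{ or } x=y, \ \text{ or } (x \prec y \text{ and } y \neq t).$$

Each $\leq_t$ is a partial order with least element $t$.

Suppose that the plane cannot be tiled. A finite $\prec$-chain induces a $\lhd$-chain in every sufficiently late table. Hence the chains of all $\leq_t$ have a common finite bound on their length. The length of the longest chain below a world is then definable, and comparing these lengths is a regular completion.

Suppose that the plane can be tiled. For each $k\geq1$, choose a $\lhd$-chain of $2^k$ tables, numbered from $0$. Let the $k$-th table of $f(a)$ be the one numbered $\mathrm{val}_k(a)$. Then $f$ is a counter in $\leq_t$ for every $t$ that contains no $\#$. By Theorem 6, there is no regular completion. ∎

### B.8 Counterfactuals

*Proof of Proposition 13.* By duality, it suffices to treat the two 'Would' operators. Let $\sqsubseteq$ be a regular completion, and let $(D_t)$ be a regular family of sets such that $D_t$ is downward closed under $\leq_t$. Placing $D_t$ strictly before its complement, and using $\sqsubseteq_t$ within each part, gives another regular completion. The truth value of the counterfactual is a regular property of $t$, so we may define $D_t$ by cases.

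If the counterfactual is true at $t$, let $D_t$ consist of the worlds with no counterexample at or below them. If a $\varphi$-world exists, then so does a witness. It lies in $D_t$, which contains no counterexample, so it remains a witness in the new completion.

If the counterfactual is false at $t$, let $D_t$ consist of the worlds with no witness at or below them. This set contains a $\varphi$-world. That world is not a witness, so $D_t$ also contains a counterexample. A witness for the new completion would be a witness for $\leq_t$ and would therefore lie outside $D_t$. It would then lie above this counterexample, which is impossible. ∎
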